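# The BP Dependency Matrix: a Sharp Threshold for Arbitrary Dependencies between Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependencies in a data-set are usually reported as a matrix. If the entries are correlations, this matrix is positive semidefinite, and the more variables there are, the more the entries restrict each other. We ask what takes the place of these restrictions for the Berkelmans–Pries (BP) dependency function. For continuous random variables (RV's) nothing does: every symmetric matrix with unit diagonal and entries in $[0,1]$ occurs. Our main result concerns categorical or binned RV's with at most $m$ values. For every fixed $n\ge3$, the largest level up to which the entries of a symmetric $n\times n$ dependency matrix can be prescribed arbitrarily and exactly is $1-(1+o(1))/\sqrt m$ as $m\to\infty$. Neither the exponent nor the constant depends on $n$. If the dependent pairs form a given graph and share one score, the optimal score is exactly $\sqrt m/(\sqrt m+1)$ for infinitely many $m$, for every graph that is not a disjoint union of cliques. Above this level dependency becomes transitive, as we show by a sharp relaxed triangle inequality for uniform RV's.

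## 1. Introduction

Yule [13] pointed out in 1897 that correlation coefficients cannot be chosen one by one. For example, if $X$ and $Z$ are uncorrelated, no RV has a correlation above $1/\sqrt2$ with both. Analysts use such facts whenever they read a correlation matrix, group similar variables, or keep one representative of a group.

Berkelmans, Bhulai, van der Mei and Pries [2] proposed the BP dependency function as a general-purpose replacement for the correlation coefficient, and they advise computing it from binned data. Their eight properties describe how individual scores behave. But which *matrices* of scores are possible? To our knowledge, this question has not been studied.

One would expect the answer to depend strongly on the number $n$ of variables. An RV with $m$ values carries at most $\log_2m$ bits. If it must depend on many RV's that are independent of each other, the obvious approach is to divide these bits among them. This produces arbitrary scores up to about $1-m^{-1/(n-1)}$. We show that no such division is needed: for large $m$, any fixed number of RV's can be given arbitrary scores up to asymptotically the same level as three.

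We make three contributions:

- For RV's with at most $m$ values, we prove that the level of free choice is $1-(1+o(1))/\sqrt m$ for every $n\ge 3$ (Theorem 4).
- We find the exact optimum for every pattern of dependent and independent pairs, for infinitely many $m$, and a sharp transitivity inequality (Theorems 2 and 3).
- For unrestricted RV's, where the matrix may be asymmetric, we determine the optimal entrywise bound below which the entries are free for all $n$ (Theorem 1).

Section 2 examines which properties a dependency matrix might have, and Section 3 reviews what is known for other measures. Section 4 contains the constructions. In Section 5 we combine them with upper bounds from the Appendix to obtain the theorems. Section 6 discusses limitations and open questions.

## 2. Candidate Properties of a Dependency Matrix

All RV's take values in standard Borel spaces and are not almost surely constant. Write $\mu_X$ for the law of $X$, and put

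$$\Delta_{X,Y}=\mu_{(X,Y)}-\mu_X\times\mu_Y,\qquad \beta(X,Y)=\sup_A\Delta_{X,Y}(A),\qquad a(Y)=\Big(\sum_y\mathbb P(Y=y)^2\Big)^{1/2}.$$

The quantity $\mathrm{UD}(X,Y)$ of [2] is $2\beta(X,Y)$. It is shown there that $\beta(Y,Y)=1-a(Y)^2$, so the BP dependency of $Y$ on $X$ is

$$\mathrm{Dep}(Y|X)=\frac{\beta(X,Y)}{1-a(Y)^2}.$$

It lies in $[0,1]$ and vanishes exactly when $X$ and $Y$ are independent. We call $Y$ *continuous* if $a(Y)=0$.

The *dependency matrix* of $X_1,\dots,X_n$ has entries $D_{ij}=\mathrm{Dep}(X_i|X_j)$. Its diagonal entries are $1$. What else can be said about it?

**Candidate property 1 (Reciprocity):**
Since $\beta$ is symmetric, the numbers $a_i=a(X_i)$ satisfy

$$(1-a_i^2)D_{ij}=(1-a_j^2)D_{ji}.\tag{1}$$

All asymmetry therefore comes from the marginals. In particular, $D$ is symmetric for continuous RV's, and also for RV's that are uniform on $m$ values, as after equal-frequency binning.

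In the latter case it is convenient to use the *overlap*

$$O(X,Y)=\sum_{x,y}\min\{\mathbb P(X=x,Y=y),\,m^{-2}\}.$$

As $\beta=1-O$, we have

$$\mathrm{Dep}(Y|X)=\frac{1-O(X,Y)}{1-1/m}.\tag{2}$$

One case will recur. If $m=s^2$ and $(X,Y)$ is uniform on $s^3$ of the $s^4$ possible pairs, then $O(X,Y)=1/s$ and the score is

$$\tau_m:=\frac{\sqrt m}{\sqrt m+1}.\tag{3}$$

**Candidate property 2 (Positive semidefiniteness):**
This already fails for $m=4$.

*Example 1.* Take the two rows and the two columns of a $2\times2$ array of independent fair bits. The rows are independent, and so are the columns. By (3), a row and a column have score $2/3$. The dependency matrix has the eigenvalue $-1/3$.

**Candidate property 3 (Transitivity):**
If $Y$ depends strongly on both $X$ and $Z$, one might hope that $X$ and $Z$ are dependent.

*Example 2.* Let $U_1,\dots,U_4$ be independent and uniform on $s$ values, and let $m=s^2$. Put $X=(U_1,U_2)$, $Y=(U_2,U_3)$ and $Z=(U_3,U_4)$. Then $\mathrm{Dep}(Y|X)=\mathrm{Dep}(Y|Z)=\tau_m$, while $X$ and $Z$ are independent.

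Transitivity can thus hold only above $\tau_m$.

**Candidate property 4 (Free choice):**
The opposite possibility is that there are no restrictions at all below some level. Call a symmetric matrix with unit diagonal and all other entries in $[0,t]$ a *$t$-matrix*. For $m\geq2$, we define the *level of free choice* by

$$t_n(m)=\sup\left\{t\in[0,1]:\ \begin{array}{l}\text{every } n\times n\ t\text{-matrix is the dependency matrix}\\ \text{of RV's with at most } m \text{ values each}\end{array}\right\}.$$

It is non-decreasing in $m$. Determining it is our main goal.

## 3. Assessment of the Matrices of Existing Dependency Measures

For other measures, describing the attainable matrices is known as the *compatibility problem*. Hofert and Koike [7] study it for measures of concordance, and Embrechts, Hofert and Wang [5] for tail dependence. Table 1 lists the resulting bounds on the level of free choice.

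| Measure | Level of free choice for $n\ge3$ |
|---|---|
| Pearson, Spearman, Kendall | at most $\lfloor n^2/4\rfloor^{-1/2}$ |
| Tail dependence | at most $1/(n-1)$ |
| Uncertainty coefficient | at most $1/2$ |
| BP, continuous RV's | $1$ (Theorem 1) |
| BP, at most $m$ values | $1-(1+o(1))/\sqrt m$ (Theorem 4) |

*Table 1: The level up to which all entries of a symmetric matrix can be prescribed.*

The first row follows from positive semidefiniteness, applied to a complete bipartite pattern. The second follows from [5, Proposition 4.7]. The third holds because $I(X;Y)+I(Z;Y)\le H(Y)$ for independent $X$ and $Z$.

The closest constructions come from information theory. Jakobsen [11] used linear functions of random bits to show that mutual information matrices need not be positive semidefinite. Hutter [10] studies which metric spaces embed in information distance, and Hou [8] embeds all complete bipartite graphs by a finite-field construction. These embeddings allow additive errors in the information. For uniform RV's whose joint law is uniform on its support, we have $O=e^{-I}$, so even a bounded additive error changes the overlap by a constant factor. We need each overlap exactly, for every pattern of pairs.

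The basic obstruction is that two independent RV's cannot both be very informative about a third. This is the subject of He, Sandomirskiy and Tamuz [6], who characterize the optimal pairs of independent signals about a binary state; see also Cichomski and Petrov [4]. Lemma 3 in the Appendix is an elementary inequality in their setting.

Section 4.2 borrows two ideas. Its signs are those of the standard matrices with prescribed commutation and anticommutation relations, used for example by Biane [3]. For the empty graph they give Huang's signed hypercube [9]. The use of exponentially many coordinates to make a cost independent of $n$ is familiar from amortized secret sharing; see Applebaum and Arkis [1].

## 4. Constructing RV's with a Prescribed Dependency Matrix

We first give each pair of RV's its own source of randomness. This is enough when the number of values is unrestricted. Next, we let all pairs use a common source, which realizes any pattern of scores $0$ and $\tau_m$. Finally, we apply the second construction twice to obtain the intermediate scores.

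### 4.1 One source for each pair

**Proposition 1.** *Let $a_1,\dots,a_n\in[0,1)$. Let $D$ have unit diagonal, satisfy (1), and satisfy*

$$0\le D_{ij}\le\frac{1-a_j}{1+a_i}\qquad(i\ne j).\tag{4}$$

*Then $D$ is the dependency matrix of RV's with $a(X_i)=a_i$.*

*Proof.* By (1) and (4), the numbers

$$\pi_{ij}=\frac{(1-a_i^2)D_{ij}}{(1-a_i)(1-a_j)}$$

are symmetric and lie in $[0,1]$. Independently for each $i<j$, let $U_{ij}\sim\mathcal U(0,1)$, and let $U_{ji}$ equal $U_{ij}$ with probability $\pi_{ij}$ and an independent uniform RV otherwise. This is the selection experiment in the unambiguity property of [2], and $\beta(U_{ij},U_{ji})=\pi_{ij}$.

Put $V_i=(U_{ij})_{j\ne i}$. The coordinates of $V_i$ and $V_j$ other than $U_{ij}$ and $U_{ji}$ are independent of each other and of this pair. Hence $\beta(V_i,V_j)=\pi_{ij}$.

Independently for each $i$, let $X_i$ be a new symbol $*$ with probability $a_i$, and $V_i$ otherwise. Then $a(X_i)=a_i$ and $\Delta_{X_i,X_j}=(1-a_i)(1-a_j)\Delta_{V_i,V_j}$. Therefore $\beta(X_i,X_j)=(1-a_i^2)D_{ij}$. ∎

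If the $U_{ij}$ are instead uniform on $s$ values, then $V_i$ has $m=s^{n-1}$ values and $\beta(V_i,V_j)=\pi_{ij}(1-1/s)$. This gives $t_3(s^2)\ge\tau_{s^2}$, but only about $1-m^{-1/(n-1)}$ for general $n$.

### 4.2 One source for all pairs

**Proposition 2.** *Let $\Gamma$ be a graph on $N\ge2$ vertices, let $q\ge3$ be odd, and put $s=q^{2^{N-2}}$. There are RV's $W_1,\dots,W_N$, each uniform on $s^2$ values, with the following properties.*

1. *If $u\neq v$ are not adjacent, then $W_u$ and $W_v$ are independent.*
2. *If $u$ and $v$ are adjacent, then $(W_u,W_v)$ is uniform on $s^3$ pairs.*
3. *The vector $(W_1,\dots,W_N)$ has two possible outcomes that differ in every coordinate.*

*Proof.* Attach independent uniform elements $\xi(h)$ of $\mathbb Z/q\mathbb Z$ to the points $h\in\{0,1\}^N$. Let $e_v$ be the $v$-th unit vector, and define the signs

$$\sigma_v(h)=\prod_{u<v,\ u\text{ not adjacent to }v}(-1)^{h_u}.$$

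Let $W_v$ be the vector with the $2^{N-1}$ coordinates

$$W_v(h)=\xi(h)+\sigma_v(h)\,\xi(h+e_v),\qquad h_v=0.$$

These coordinates use disjoint pairs of points, so $W_v$ is uniform on $s^2$ values. Taking $\xi=0$, and taking $\xi$ to be the indicator of the origin, gives property 3.

Fix $u<v$. The cube splits into $2^{N-2}$ squares $\{h,h+e_u,h+e_v,h+e_u+e_v\}$ with $h_u=h_v=0$. Different squares contribute independent parts of $(W_u,W_v)$.

On one square, write $\xi_{kl}=\xi(h+ke_u+le_v)$, $\varphi=\sigma_u(h)$ and $\psi=\sigma_v(h)$. The sign $\sigma_u$ does not involve $h_v$. Moreover, $\sigma_v(h+e_u)=\varepsilon\psi$, where $\varepsilon=1$ if $u$ and $v$ are adjacent and $\varepsilon=-1$ otherwise. The square thus contributes

$$x_0=\xi_{00}+\varphi\xi_{10},\qquad x_1=\xi_{01}+\varphi\xi_{11}$$

to $W_u$, and

$$y_0=\xi_{00}+\psi\xi_{01},\qquad y_1=\xi_{10}+\varepsilon\psi\xi_{11}$$

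to $W_v$.

From $(x_0,x_1,y_0,\xi_{11})$ we can recover $\xi_{01}$, then $\xi_{00}$, then $\xi_{10}$. So $x_0,x_1,y_0,\xi_{11}$ are independent and uniform. Substitution gives

$$y_1=\varphi(x_0+\psi x_1-y_0)-(1-\varepsilon)\psi\,\xi_{11}.$$

If $\varepsilon=1$, then $(x_0,x_1,y_0,y_1)$ is uniform on $q^3$ values. If $\varepsilon=-1$, it is uniform on all $q^4$ values, because $2$ is invertible modulo $q$. Taking the product over the squares proves properties 1 and 2. ∎

### 4.3 Obtaining every intermediate score

A natural attempt is to choose the graph $\Gamma$ at random. However, the support of $(W_u,W_v)$ depends on the whole graph. Mixing over graphs can therefore multiply the smallest overlaps by a constant, which would lose the sharp threshold.

Instead, we let a small first component of each RV select a vertex in a much larger, fixed graph. Further randomness is used for only two values of that component, so that its cost is negligible.

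**Proposition 3.** *Let $n\ge3$, let $q_1\ge3$ be odd, and put*

$$s_1=q_1^{2^{n-2}},\qquad K=s_1^2,\qquad \kappa=1+\frac{4^n}{2K},\qquad N=n(K-2+2^n).$$

*Let $q_2\ge3$ be odd and such that $s_2:=q_2^{2^{N-2}}\ge\kappa K^2$, and put $m=(s_1s_2)^2$. Given any numbers $\delta_{ij}\in[\kappa/\sqrt m,\,1]$ for $i<j$, there are RV's $X_1,\dots,X_n$, each uniform on $m$ values, with $O(X_i,X_j)=\delta_{ij}$.*

*Proof.* **Step 1 (First components).** Join $i$ and $j$ when $\delta_{ij}\le1/s_1$. Proposition 2 with modulus $q_1$ gives RV's $Z_1,\dots,Z_n$ that are uniform on $\{1,\dots,K\}$. By property 3, we may name the values so that $(1,\dots,1)$ and $(2,\dots,2)$ are possible outcomes.

The pair $(Z_i,Z_j)$ is uniform on a set $S_{ij}$ that contains $(1,1)$ and $(2,2)$. We have $|S_{ij}|=\rho_{ij}K^2$, where $\rho_{ij}=1/s_1$ for joined pairs and $\rho_{ij}=1$ for the others. Put $\eta_{ij}=\kappa\rho_{ij}/s_2$. Then $\eta_{ij}\le K^{-2}$ and

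$$\eta_{ij}\le\delta_{ij}\le\rho_{ij}.$$

Indeed, $\eta_{ij}=\kappa/\sqrt m$ for joined pairs, and $\eta_{ij}\le K^{-2}\le 1/s_1<\delta_{ij}$ for the others. It follows that the non-negative integer

$$f_{ij}=\min\big\{\lfloor K^2(\delta_{ij}-\eta_{ij})\rfloor,\ |S_{ij}|-2\big\}$$

satisfies

$$\frac{f_{ij}}{K^2}+\eta_{ij}\ \le\ \delta_{ij}\ \le\ \frac{f_{ij}+2}{K^2}.\tag{5}$$

Choose any set $F_{ij}\subset S_{ij}\setminus\{(1,1),(2,2)\}$ with $f_{ij}$ elements.

**Step 2 (A graph on labels).** For $z\ge3$, give the value $z$ of $Z_i$ the single label $(i,z)$. For $z\in\{1,2\}$, give it the $2^{n-1}$ labels $(i,z,b)$, where $b=(b_j)_{j\ne i}$ is a vector of bits. Let $\nu(z)\in\{1,2^{n-1}\}$ be the number of labels of a value $z$. There are $N$ labels in total.

For $i<j$, we declare a label of the value $z$ of $Z_i$ and a label of the value $z'$ of $Z_j$ to be adjacent, except in the following two cases:

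- $(z,z')\in F_{ij}$;
- $z=z'\in\{1,2\}$, and their bit vectors $b$ and $b'$ satisfy $b_j=b'_i$.

Labels with the same $i$ are not adjacent. Apply Proposition 2 to this graph with modulus $q_2$. This gives RV's $W_v$, one for each label $v$, which we take to have values in $\{1,\dots,s_2^2\}$.

**Step 3 (Selecting a label).** Independently for each $i<j$, let $B_{ij}$ and $B_{ji}$ be fair bits with $\mathbb P(B_{ij}\ne B_{ji})=\theta_{ij}$. Write $B_i=(B_{ij})_{j\ne i}$, and take the families $Z$, $W$ and $B$ independent. Define

$$L_i=\begin{cases}(i,Z_i,B_i)&\text{if }Z_i\le2,\\ (i,Z_i)&\text{otherwise,}\end{cases}\qquad\qquad X_i=(Z_i,W_{L_i}).$$

Given $Z$ and $B$, the RV $W_{L_i}$ is uniform. Hence $X_i$ is uniform on $Ks_2^2=m$ values.

Apart from $B_{ij}$ and $B_{ji}$, the coordinates of $B_i$ and $B_j$ are independent fair bits, independent of this pair. So the law of $(X_i,X_j)$ depends on the parameters $\theta$ only through $\theta_{ij}$, and it does so continuously. We can therefore adjust each pair separately.

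**Step 4 (Adjusting the overlap).** Write $O(X_i,X_j)=\sum_{(z,z')\in S_{ij}}\omega(z,z')$, where

$$\omega(z,z')=\sum_{w,w'}\min\big\{\mathbb P\big(X_i=(z,w),X_j=(z',w')\big),\ m^{-2}\big\}.$$

Suppose that $L_i$ and $L_j$ are almost surely non-adjacent given $(Z_i,Z_j)=(z,z')$. Then all $s_2^4$ probabilities in this sum equal $1/(|S_{ij}|s_2^4)\ge m^{-2}$, so

$$\omega(z,z')=K^{-2}.$$

Suppose instead that they are almost surely adjacent. Then at most $\nu(z)\nu(z')s_2^3$ of the probabilities are non-zero, so

$$\omega(z,z')\le\frac{\nu(z)\nu(z')}{K^2s_2}.$$

For $\theta_{ij}=0$, the first case applies to $F_{ij}$, to $(1,1)$ and to $(2,2)$. By (5),

$$O(X_i,X_j)\ge\frac{f_{ij}+2}{K^2}\ge\delta_{ij}.$$

For $\theta_{ij}=1$, the second case applies to all of $S_{ij}\setminus F_{ij}$. By the Cauchy–Schwarz inequality,

$$\frac1{|S_{ij}|}\sum_{(z,z')\in S_{ij}}\nu(z)\nu(z')=\mathbb E[\nu(Z_i)\nu(Z_j)]\le\frac{K-2+2\cdot4^{n-1}}{K}\le\kappa.$$

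Using (5) again, we obtain

$$O(X_i,X_j)\le\frac{f_{ij}}{K^2}+\frac{\kappa\rho_{ij}}{s_2}\le\delta_{ij}.$$

By the intermediate value theorem, some $\theta_{ij}\in[0,1]$ gives $O(X_i,X_j)=\delta_{ij}$. ∎

## 5. Properties of the BP Dependency Matrix

We now show that these constructions reach the optimal levels. The upper bounds that we use are proved in the Appendix.

**Reciprocity (unrestricted RV's):**
Within the range (4), reciprocity is the only restriction.

**Theorem 1.** *Let $a_1,\dots,a_n\in[0,1)$. A matrix with unit diagonal that satisfies (4) is the dependency matrix of RV's with $a(X_i)=a_i$ if and only if it satisfies (1). If this is to hold for all $n$, the upper bound in (4) cannot be increased at any pair $(a_i,a_j)$.*

*In particular, the dependency matrices of continuous RV's are exactly the symmetric matrices with unit diagonal and entries in $[0,1]$.*

*Proof.* The first statement follows from (1) and Proposition 1, and the last is the case $a_1=\dots=a_n=0$.

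For optimality, let $a,a'\in[0,1)$ and $t>(1-a')/(1+a)$. Take a first group of $k$ indices $i$ with $a_i=a$ and a second group of $k$ indices $j$ with $a_j=a'$. Put $D_{ij}=t$, define $D_{ji}$ by (1), and let the off-diagonal entries within each group be $0$. By Lemma 1, no RV's with these values $a_i$ have this matrix when $k$ is large. ∎

**Transitivity (uniform RV's):**
Example 2 is the worst case.

**Theorem 2.** *If $X,Y,Z$ are each uniform on $m\ge2$ values, then*

$$1-\mathrm{Dep}(Z|X)\le\frac{\sqrt m+1}{2}\Big[\big(1-\mathrm{Dep}(Y|X)\big)+\big(1-\mathrm{Dep}(Z|Y)\big)\Big].$$

*The constant is optimal whenever $m$ is a square.*

*Proof.* By (2), we have $1-\mathrm{Dep}=(m^2O-m)/(m^2-m)$. The inequality is therefore Lemma 2. Example 2 gives equality. ∎

In particular, if $\mathrm{Dep}(Y|X)$ and $\mathrm{Dep}(Z|Y)$ are at least $1-c/(\sqrt m+1)$ with $c<1$, then $\mathrm{Dep}(Z|X)\ge1-c$. The next theorem shows that at $c=1$ every pattern becomes possible.

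**Free choice of the pattern:**
For a graph $G$ on $\{1,\dots,n\}$, let $D_G(t)$ be the matrix with unit diagonal, entries $t$ on the edges, and entries $0$ elsewhere.

**Theorem 3.** *Let $n\ge3$ and $m=q^{2^{n-1}}$ with $q\ge3$ odd. For every graph $G$ on $n$ vertices, $D_G(\tau_m)$ is the dependency matrix of RV's that are uniform on $m$ values. Unless $G$ is a disjoint union of cliques, no $D_G(t)$ with $t>\tau_m$ is the dependency matrix of RV's with at most $m$ values, whatever their marginals.*

*Proof.* The first statement follows from Proposition 2 and (3).

If $G$ is not a disjoint union of cliques, it has edges $ij$ and $jk$ with $i\neq k$ non-adjacent. Suppose that $D_G(t)$ is realized with $t>0$. Then $X_i$ and $X_k$ are independent, and (1) gives $a(X_i)=a(X_j)=a(X_k)$. Since $m\ge81$, Lemma 4 gives $t\le\tau_m$. ∎

For a disjoint union of cliques, $t=1$ is attained by using the same RV throughout each clique.

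**Free choice of all entries:**
We arrive at the main result.

**Theorem 4.** *For every fixed $n\ge3$,*

$$t_n(m)=1-\frac{1+o(1)}{\sqrt m}\qquad(m\to\infty).$$

*Moreover, $t_n(m)\le\tau_m$ for all $m\ge81$, with equality if $n=3$ and $m$ is a square.*

*Proof.* Let $G$ have only the edges $12$ and $23$. The upper bound in the proof of Theorem 3 used only $m\ge81$, so $t_n(m)\le\tau_m$ for all such $m$. Equality for $n=3$ and square $m$ follows from the last paragraph of Section 4.1. Since $1-\tau_m=1/(\sqrt m+1)$, we get

$$\liminf_{m\to\infty}\sqrt m\,\big(1-t_n(m)\big)\ge1.$$

Conversely, fix $q_1$, and with it $K$, $\kappa$ and $N$ as in Proposition 3. Let $m=Kq_2^{2^{N-1}}$ with $q_2$ large and odd, and let $D$ be a $(1-\kappa/\sqrt m)$-matrix. The numbers $\delta_{ij}=1-(1-1/m)D_{ij}$ lie in $[\kappa/\sqrt m,1]$. By Proposition 3 and (2), $D$ is the dependency matrix of RV's that are uniform on $m$ values. Thus $t_n(m)\ge1-\kappa/\sqrt m$ for these $m$.

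As $q_2$ runs through the odd integers, the ratio of consecutive values of $m$ tends to $1$. Since $t_n$ is non-decreasing, it follows that

$$\limsup_{m\to\infty}\sqrt m\,\big(1-t_n(m)\big)\le\kappa=1+\frac{4^n}{2K},$$

where $m$ now runs through all integers. Letting $q_1\to\infty$ completes the proof. ∎

## 6. Discussion and Further Research

A BP dependency matrix should be read differently from a correlation matrix. For continuous or sufficiently finely binned variables, scores below the threshold place no restriction on one another. An argument that groups or discards variables by chaining high scores needs scores above $\tau_m$. With $100$ equally likely bins, this means above $10/11$.

Theorem 4 is asymptotic in $m$ for fixed $n$, and our constructions need many values. Theorem 3 uses a number that is doubly exponential in $n$, and Proposition 3 uses far more.

Some growth of $m$ with $n$ is necessary. Let $Y,X_1,\dots,X_k$ be uniform on $m$ values, with the $X_j$ pairwise independent and $O(X_j,Y)\le\delta<1$. Let $\phi_1,\dots,\phi_{m-1}$ be an orthonormal basis of the centred functions of $Y$, and put

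$$\chi_j^2=m^2\sum_{x,y}\Delta_{X_j,Y}(\{(x,y)\})^2=\sum_l\big\|\mathbb E[\phi_l(Y)|X_j]\big\|_2^2.$$

Bessel's inequality gives $\sum_j\chi_j^2\le m-1$. The set on which $\Delta_{X_j,Y}$ is positive has product measure at most $\delta$ and $\Delta_{X_j,Y}$-measure at least $1-\delta$. Hence $\chi_j^2\ge(1-\delta)^2/\delta$ by the Cauchy–Schwarz inequality. Reaching $\delta\sim1/\sqrt m$ therefore requires $m\ge(1-o(1))k^2$. Is polynomial growth of $m$ in $n$ enough?

For $n\ge4$, uniform RV's on $m$ values cannot realize every $\tau_m$-matrix. Suppose that $D_{12}=0$ and $D_{13}=D_{23}=D_{14}=D_{24}=\tau_m$. By the equality case of Lemma 2, both $X_3$ and $X_4$ are functions of $(X_1,X_2)$. This leaves only finitely many possibilities for $D_{34}$. It would be interesting to know the order of $\tau_m-t_n(m)$.

Finally, we have not described all attainable matrices above the threshold. Which further inequalities, involving four or more RV's, hold there?

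## Appendix A

### Notation

We write $p_y=\mathbb P(Y=y)$. For events $A$ and $E$, we write $\mathrm{Cov}(A,E)=\mathbb P(A\cap E)-\mathbb P(A)\mathbb P(E)$.

### A.1 Upper bound for unrestricted RV's

**Lemma 1.** *Let $X_1,\dots,X_k$ be pairwise independent with $a(X_i)=a$, and let $Y_1,\dots,Y_k$ be pairwise independent with $a(Y_j)=a'$. Then*

$$\frac1{k^2}\sum_{i,j}\beta(X_i,Y_j)\le(1-a)(1-a')+4k^{-1/6}.$$

*Proof.* Put $\eta=k^{-1/3}$. Call a value *heavy* if its probability exceeds $\eta$, and *light* otherwise. Each RV has at most $1/\eta$ heavy values.

The squared probabilities of the light values sum to at most $\eta$. The vector of heavy probabilities of $X_i$ therefore has Euclidean norm at least $a-\sqrt\eta$, and so its sum is at least $a-\sqrt\eta$. The same holds for $Y_j$ with $a'$.

The number $\beta(X_i,Y_j)$ is the total mass of the negative part of $\Delta_{X_i,Y_j}$. On the set where both values are light, this mass is bounded by the product measure, and hence by

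$$(1-a+\sqrt\eta)(1-a'+\sqrt\eta)\le(1-a)(1-a')+3\sqrt\eta.$$

For a heavy value $x$ of $X_i$, the total variation of $\Delta_{X_i,Y_j}$ on the set with first coordinate $x$ is $\|g_j\|_1$, where $g_j=\mathbb P(X_i=x|Y_j)-\mathbb P(X_i=x)$. The spaces of centred square-integrable functions of the different $Y_j$ are orthogonal. Bessel's inequality gives $\sum_j\|g_j\|_2^2\le1/4$, so the average of $\|g_j\|_1$ over $j$ is at most $1/(2\sqrt k)$.

The same argument applies to the heavy values of $Y_j$. All heavy values together thus contribute at most $1/(\eta\sqrt k)=k^{-1/6}$ on average. Adding $3\sqrt\eta=3k^{-1/6}$ proves the lemma. ∎

### A.2 Relaxed triangle inequality

**Lemma 2.** *Let $X,Y,Z$ each be uniform on $m\ge2$ values, and put $s=\sqrt m$. Then*

$$m^2O(X,Z)-m\le\frac{s+1}2\Big[\big(m^2O(X,Y)-m\big)+\big(m^2O(Y,Z)-m\big)\Big].$$

*If equality holds and $X,Z$ are independent, then $Y$ is almost surely a function of $(X,Z)$.*

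*Proof.* Let $A_y=\{x:\mathbb P(X=x,Y=y)\ge m^{-2}\}$, and define $B_y$ in the same way for $Z$. These sets are non-empty because $p_y=1/m$. Put

$$\lambda_y=\frac{|A_y|+|B_y|}2\ge1,\qquad \varepsilon=\mathbb P(X\notin A_Y)+\mathbb P(Z\notin B_Y).$$

By the definition of the overlap, the expression in square brackets equals $m^2\varepsilon+2\sum_y(\lambda_y-1)$.

Split the law of $(X,Z)$ according to the events $\{Y=y,\ X\in A_y,\ Z\in B_y\}$ and a remainder of mass at most $\varepsilon$. The part belonging to $y$ has mass at most $1/m$ and is supported on at most $|A_y||B_y|\le\lambda_y^2$ pairs. Since $u\mapsto\min\{u,m^{-2}\}$ is subadditive,

$$m^2O(X,Z)-m\le m^2\varepsilon+\sum_y\big(\min\{s^2,\lambda_y^2\}-1\big).$$

For $\lambda\ge1$ we have $\min\{s^2,\lambda^2\}-1\le(s+1)(\lambda-1)$, with equality only for $\lambda\in\{1,s\}$. Together with $(s+1)/2>1$, this proves the inequality.

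Equality forces $\varepsilon=0$ and $\lambda_y\le s$ for all $y$. Then $\{Y=y\}$ is almost surely contained in $\{X\in A_y,Z\in B_y\}$. If $X$ and $Z$ are independent, the latter event has probability at most $\lambda_y^2/m^2\le1/m$. The two events therefore coincide almost surely. ∎

### A.3 Upper bound for arbitrary marginals on at most $m$ values

**Lemma 3.** *If the events $A$ and $B$ are independent and $\mathbb P(E)=p$, then*

$$\mathrm{Cov}(A,E)+\mathrm{Cov}(B,E)\le\frac{2p(1-p)}{1+\sqrt{\min\{p,1-p\}}}.$$

*Proof.* Let $\lambda=(\mathbb P(A)+\mathbb P(B))/2$. Since $\mathbb P(A\cap B)\le\lambda^2$, the left-hand side is at most

$$\min\{2\lambda,\ p+\lambda^2,\ 2p\}-2p\lambda.$$

Put $\lambda_0=1-\sqrt{1-p}$ and $\lambda_1=\sqrt p$, so that $\lambda_0\le\lambda_1$.

For $\lambda\le\lambda_0$, the first term of the minimum gives the bound $2(1-p)\lambda_0=2p(1-p)/(1+\sqrt{1-p})$. For $\lambda\ge\lambda_1$, the third gives $2p(1-\lambda_1)=2p(1-p)/(1+\sqrt p)$. On $[\lambda_0,\lambda_1]$, the second gives the convex function $p+\lambda^2-2p\lambda$, which takes these same two values at the endpoints. ∎

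**Lemma 4.** *Let $m\ge81$, and let $X,Y,Z$ have at most $m$ values each. If $X$ and $Z$ are independent and $a(X)=a(Y)=a(Z)$, then*

$$\mathrm{Dep}(Y|X)+\mathrm{Dep}(Y|Z)\le2\tau_m.$$

*Proof.* Put $w=1-a(Y)^2=\sum_yp_y(1-p_y)$ and

$$c_y=\tfrac12\Big(\max_A\mathrm{Cov}(X\in A,Y=y)+\max_B\mathrm{Cov}(Z\in B,Y=y)\Big).$$

Then $\beta(X,Y)+\beta(Z,Y)=2\sum_yc_y$, so we must show that $\sum_yc_y\le\tau_mw$.

**Case 1 (All $p_y\le1/2$).** Add values of probability zero until $Y$ has exactly $m$ values. Put $s=\sqrt m\ge9$, $u_y=\sqrt{p_y}$ and

$$g(u)=\frac{u^2(1-u)}{su+1}.$$

Lemma 3 gives $c_y\le u_y^2(1-u_y)$. Using $\sum_y(s^2u_y^2-1)=0$, we find

$$sw-(s+1)\sum_yc_y\ \ge\ \sum_yu_y^2(1-u_y)(su_y-1)=\sum_y\big(g(u_y)-g(1/s)\big)(s^2u_y^2-1).$$

On $[0,1/2]$, the function $g$ is increasing, being the product of $u/(su+1)$ and $u(1-u)$. On $[1/2,1/\sqrt2]$ we have $u^2(1-u)\ge1/8$ and $su+1\le s$, so

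$$g(u)\ge\frac1{8s}\ge\frac1{2s^2}\ge g(1/s).$$

Every term of the last sum is therefore non-negative, as required.

**Case 2 (Some $p_{y_0}=1-r$ with $0<r<1/2$).** Write $c_{y_0}=(1-\gamma)r(1-r)$. Lemma 3 gives $\gamma\ge\sqrt r/(1+\sqrt r)$, and also $c_y\le p_y(1-p_y)$ for all $y$. Since $w\le r(2-r)$,

$$\frac1w\sum_yc_y\le1-\gamma\,\frac{1-r}{2-r}.$$

As $\tau_m\ge9/10$, it suffices to show that $\gamma(1-r)/(2-r)\ge1/10$. For $1/4\le r<1/2$, this product is at least $\frac13\cdot\frac13$. For $1/10\le r<1/4$, it is at least $0.24\cdot\frac37$. Both numbers exceed $1/10$.

Now let $r<1/10$. A most likely value $x_0$ of $X$ has probability at least $a(X)^2=1-w\ge1-2r$, and the same holds for a most likely value $z_0$ of $Z$. By passing to complements, we may replace $\{Y=y_0\}$ by $E=\{Y\ne y_0\}$ in the definition of $c_{y_0}$.

If $x_0\in A$, then $\mathrm{Cov}(X\in A,E)\le r\,\mathbb P(X\notin A)\le2r^2$, while the covariance for $Z$ is at most $r$. The case $z_0\in B$ is symmetric. If $x_0\notin A$ and $z_0\notin B$, then by independence the two covariances sum to at most

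$$\mathbb P(E)+\mathbb P(X\ne x_0,\ Z\ne z_0)\le r+4r^2.$$

In every case $2c_{y_0}\le r+4r^2$. Hence $1-\gamma\le(1+4r)/(2-2r)\le7/9$, and

$$\gamma\,\frac{1-r}{2-r}\ge\frac29\cdot\frac9{19}>\frac1{10}.$$

This completes the proof. ∎

## References

[1] Applebaum, B. and Arkis, B. (2018). On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate. In *Theory of Cryptography (TCC 2018)*, Springer.

[2] Berkelmans, G., Bhulai, S., van der Mei, R. and Pries, J. (2023). The Berkelmans–Pries dependency function: a generic measure of dependence between random variables. *J. Appl. Prob.* **60**, 1115–1135. arXiv:2203.12329.

[3] Biane, P. (1997). Free hypercontractivity. *Commun. Math. Phys.* **184**, 457–474.

[4] Cichomski, S. and Petrov, F. (2023). A combinatorial proof of the Burdzy–Pitman conjecture. *Electron. Commun. Probab.* **28**.

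[5] Embrechts, P., Hofert, M. and Wang, R. (2016). Bernoulli and tail-dependence compatibility. *Ann. Appl. Prob.* **26**, 1636–1658.

[6] He, K., Sandomirskiy, F. and Tamuz, O. (2021). Private private information. arXiv:2112.14356.

[7] Hofert, M. and Koike, T. (2018). Compatibility and attainability of matrices of correlation-based measures of concordance. arXiv:1810.07126.

[8] Hou, F. (2026). Complete bipartite embeddings, lattice non-embeddability, and non-Euclidean powers of information distance. arXiv:2609.38919.

[9] Huang, H. (2019). Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. *Ann. Math.* **190**, 949–955.

[10] Hutter, M. (2025). Properties of algorithmic information distance. arXiv:2507.21988.

[11] Jakobsen, S. K. (2013). Mutual information matrices are not always positive semi-definite. arXiv:1307.6673.

[12] Wang, B., Wang, R. and Wang, Y. (2019). Compatible matrices of Spearman's rank correlation. *Statist. Probab. Lett.* **151**, 67–72.

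[13] Yule, G. U. (1897). On the theory of correlation. *J. R. Statist. Soc.* **60**, 812–854.
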